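# The repeated constraint in a proximal splitting method for compressive sensing: exact step size and the limit of clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive sensing model of Sun, Sun and Zhou imposes $x\ge0$ on both blocks, although one copy would define the same problem. We ask what the repetition does to the iteration. First, when the second objective is linear and the second constraint is implied by the first, the proximal Peaceman-Rachford splitting method converges beyond the bounds that are optimal for general problems. On the compressive sensing model, with relaxation $\alpha\in(0,1)$, penalty $\beta$ and step $\tau$, the exact worst-case condition is $2\|A\|^2<2/\tau+(2-\alpha)\beta$. Without the first copy, $2-\alpha$ cannot be replaced by anything larger than $1-\alpha$. Under the same structural assumption, the optimal factor $3/4$ of the linearized ADMM becomes $1/2$. Second, we study the variant that solves the first subproblem without its constraint and then clips. With a repeated nonnegativity constraint, a linear second objective and a nonempty bounded solution set, it always converges, but its limit solves a perturbed problem. We characterize the limits and give a sharp error bound for compressive sensing.

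**Keywords:** Peaceman-Rachford splitting method, redundant constraint, indefinite proximal term, compressive sensing.

**MSC:** 90C25, 90C30.

## 1. Introduction

We consider the separable convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1.1}$$

where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, $\mathcal X_i$ are nonempty closed convex sets, and a solution exists. Its augmented Lagrangian is

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\lambda^\top(A_1x_1+A_2x_2-b)+\tfrac\beta2\|A_1x_1+A_2x_2-b\|^2 .$$

The strictly contractive Peaceman-Rachford splitting method (SCPRSM) [6] minimizes $\mathcal L_\beta$ in each block in turn. After each minimization it updates $\lambda$ with a factor $\alpha\in(0,1)$. Sun, Sun and Zhou [13] added a positive definite proximal term to the first subproblem and called the resulting method PPRSM. They applied it to $\min_\xi f(\xi)=\frac12\|A\xi-y\|^2+\rho\|\xi\|_1$, with $\xi\in\mathbb R^n$ and $\rho>0$. Splitting $\xi$ into positive and negative parts as in [3], they solved

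$$\min\{\tfrac12\|Bx_1-y\|^2+\rho\mathbf 1^\top x_2\mid x_1-x_2=0,\ x_1\ge0,\ x_2\ge0\},\qquad B=(A,-A).\tag{1.2}$$

The constraint appears twice in (1.2), and two details of [13] suggest asking whether this matters. The analysis there requires the linearization step to satisfy $\tau<1/(2\|A\|^2)$, yet the experiments succeed with $\|A\|=1$ and $\tau=1.1$. Also, the unlinearized $x_1$-subproblem is solved there by taking the positive part of its unconstrained minimizer. For a nondiagonal Hessian this is in general not the constrained minimizer (compare [2]), so that formula defines a different algorithm.

Larger steps have been studied through indefinite proximal terms [4, 5, 7, 8]. For the linearized ADMM, the proximal factor can be reduced to $3/4$ and no further [7]. The corresponding factor for the generalized ADMM is $(3+s)/4$ [8], and related primal-dual bounds appear in [10]. The closest result is that of Ma, Cai, Jiang and Han [11]. For ADMM with proximal matrix $P$ on a block with convexity modulus $Q$, their condition reads

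$$Q+2P+\tfrac12\beta A_1^\top A_1\succ0,\tag{1.3}$$

and they show that it is tight over all convex problems.

We show that a repeated constraint changes these thresholds. Under Assumption (R) below, the constant $\frac12$ in (1.3) becomes $1$. For PPRSM on (1.2), the exact worst-case condition is $2\|A\|^2<2/\tau+(2-\alpha)\beta$. We also show that the clipped method converges on (1.2) from every starting point, possibly to a wrong point. We know of no earlier result of either kind. Under (R) the second block does not restrict the problem, so these are statements about the iteration as it is run, and we claim no advantage over projected gradient methods.

Several tools are borrowed. Testing an optimality condition against $x^{k+1}-x^{k-1}$ is the classical energy argument for the leapfrog scheme, and convexity inequalities at several time lags are used systematically in [9]. Moreau envelopes describe compositions of proximal maps in [1], and envelope merit functions are used for splitting methods in [14].

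Section 2 proves the convergence theorem. Section 3 treats (1.2) and the clipped method. Section 4 gives examples showing sharpness, and Section 5 concludes.

We write $\|x\|_M^2=x^\top Mx$ for any symmetric $M$, possibly indefinite. The symbols $\Pi_C$, $N_C$ and $\iota_C$ denote the projection, normal cone and indicator function of $C$. The vector $x_+$ is the positive part of $x$, and $\mathbf 1$ is the vector of ones.

## 2. Algorithm and Global Convergence

The structure of (1.2) that we use is the following.

**Assumption (R).** $A_2$ has full column rank, $\theta_2$ is linear, and $b-A_1\mathcal X_1\subseteq A_2\mathcal X_2$.

Fix $Q\succeq0$ such that $\theta_1-\frac12\|\cdot\|_Q^2$ is convex; $Q=0$ is always allowed. We use two relaxation factors so as to include ADMM.

**Algorithm 2.1.**

*Step 0.* Choose $\beta>0$, a symmetric matrix $P$, any point $(x_1^0,x_2^0,\lambda^0)$, and factors with

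$$0<r\le1,\qquad -r<s\le r,\qquad r+s<2.$$

*Step 1.* For $k=0,1,\dots$, compute

$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1\in\mathcal X_1}\{\mathcal L_\beta(x_1,x_2^k,\lambda^k)+\frac12\|x_1-x_1^k\|_P^2\},\\
\lambda^{k+\frac12}=\lambda^k-r\beta(A_1x_1^{k+1}+A_2x_2^k-b),\\
x_2^{k+1}=\operatorname{argmin}_{x_2\in\mathcal X_2}\mathcal L_\beta(x_1^{k+1},x_2,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(A_1x_1^{k+1}+A_2x_2^{k+1}-b).
\end{cases}$$

PPRSM is the case $r=s=\alpha$. Up to a shift of indices, $(r,s)=(1,0)$ is the ADMM of [7, 11], and $r=1$ is the generalized ADMM of [8]. Our conditions are

$$Q+2P+(2-r)\beta A_1^\top A_1\succ0,\qquad Q+P+(1-\kappa)\beta A_1^\top A_1\succeq0,\tag{2.1}$$

where

$$\kappa=\frac{r(1+s)}{r+s}\cdot\frac{1-r}{2-r-s}\cdot\frac{1+s}{2+s-r}.$$

The first condition is the essential one, and it makes the $x_1$-subproblem strongly convex. If $r=1$, then $\kappa=0$ and the second condition follows from the first. If $s\ge0$, the three factors of $\kappa$ are at most $1$, $\frac12$ and $1$, so $\kappa\le\frac12$.

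By (R), $\theta_2(x_2)=\ell^\top A_2x_2$ for some vector $\ell$. Put

$$K=A_1,\quad C=b-A_2\mathcal X_2,\quad x^k=x_1^k,\quad z^k=b-A_2x_2^k,\quad \sigma^k=(\lambda^k-\ell)/\beta .$$

Then $C$ is closed and convex, and $K\mathcal X_1\subseteq C$. The last three lines of Step 1 become

$$\begin{aligned}
\sigma^{k+\frac12}&=\sigma^k-r(Kx^{k+1}-z^k),\\
z^{k+1}&=\Pi_C(Kx^{k+1}-\sigma^{k+\frac12}),\\
\sigma^{k+1}&=\sigma^{k+\frac12}+s(z^{k+1}-Kx^{k+1}).
\end{aligned}\tag{2.2}$$

Set $\gamma=r+s$, $a=1-r$ and $c=1+s=a+\gamma$. Define

$$\Delta^k=x^{k+1}-x^k,\qquad \delta^k=K\Delta^k,\qquad e^k=z^k-Kx^k,$$

$$d^k=\sigma^k+e^k,\qquad p^k=\sigma^k+re^k,\qquad m^k=\sigma^k+rz^k,\qquad h^k=\sigma^{k-\frac12}+e^k .$$

For $k\ge1$, the definitions and (2.2) give

$$\begin{gathered}
d^k=p^k+ae^k,\qquad p^k=m^k-rKx^k=\sigma^{k-\frac12}+\gamma e^k,\\
\sigma^{k+\frac12}=p^k-r\delta^k,\qquad m^{k+1}=m^k+\gamma e^{k+1},\qquad -h^k\in N_C(z^k).
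\end{gathered}\tag{2.3}$$

Dividing $\theta_1,\theta_2,\lambda,\ell,P,Q$ by $\beta$, we take $\beta=1$ in the proofs of this section. By (R), problem (1.1) amounts to minimizing $\Phi(x)=\theta_1(x)-\ell^\top Kx+\iota_{\mathcal X_1}(x)$. We add a constant so that $\min\Phi=0$, and put

$$T=P+K^\top K,\qquad W=Q+T,\qquad G=Q+2T-rK^\top K.$$

Then (2.1) says that $G\succ0$ and $W\succeq\kappa K^\top K$. The optimality condition of the $x_1$-subproblem is

$$K^\top d^k-T\Delta^k\in\partial\Phi(x^{k+1}).\tag{2.4}$$

The first lemma records the effect of the repeated constraint. It does not depend on how $x^k$ is computed.

**Lemma 2.1.** *If $x^k\in\mathcal X_1$ for $k\ge1$ and (2.2) holds, then for $k\ge1$,*

$$\|p^k\|^2\le\|\sigma^{k-\frac12}\|^2-\gamma(2-\gamma)\|e^k\|^2 .$$

*Proof.* Since $Kx^k\in C$ and $-h^k\in N_C(z^k)$, we have $\langle h^k,e^k\rangle\le0$. That is, $\langle\sigma^{k-\frac12},e^k\rangle\le-\|e^k\|^2$. Now expand $\|\sigma^{k-\frac12}+\gamma e^k\|^2$. □

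**Lemma 2.2.** *Under (R) and (2.1), the sequence $\{\sigma^k\}$ is bounded and*

$$\sum_k(\|\Delta^k\|^2+\|e^k\|^2)<\infty.\tag{2.5}$$

*Proof.* Write $\Phi_k=\Phi(x^k)$, and for $k\ge1$ define

$$V_k=c\Phi_{k+1}+a\Phi_k+\frac a2\|\Delta^k\|_T^2+\frac c{2r}\|\sigma^{k+\frac12}\|^2+\frac a{2r}\|p^k\|^2-\frac{ar}2\|\delta^k\|^2 .$$

Convexity at the midpoint of $x^k$ and $x^{k+1}$ gives $\Phi_{k+1}+\Phi_k\ge\frac14\|\Delta^k\|_Q^2$. By (2.3), $\|\sigma^{k+\frac12}\|^2+\|p^k\|^2\ge\frac{r^2}2\|\delta^k\|^2$. Since $c=a+\gamma$, it follows that

$$V_k\ge\frac a4\|\Delta^k\|_G^2+\frac\gamma{2r}\|\sigma^{k+\frac12}\|^2\ge0.\tag{2.6}$$

Let $k\ge2$ and $S^k=\Delta^k+\Delta^{k-1}$. We test the subgradient (2.4) against $x^k$ and against $x^{k-1}$, using the convexity of $\Phi-\frac12\|\cdot\|_Q^2$. This gives

$$\Phi_{k+1}-\Phi_k\le\langle d^k,\delta^k\rangle-\tfrac12\|\Delta^k\|_{Q+2T}^2,\tag{2.7}$$

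$$\Phi_{k+1}-\Phi_{k-1}\le\langle d^k,KS^k\rangle-\tfrac12\|S^k\|_W^2-\tfrac12\big(\|\Delta^k\|_T^2-\|\Delta^{k-1}\|_T^2\big).\tag{2.8}$$

Multiply (2.7) by $\gamma$ and (2.8) by $a$, and add. The left side is $(c\Phi_{k+1}+a\Phi_k)-(c\Phi_k+a\Phi_{k-1})$. To evaluate the terms containing $d^k$, put

$$\pi_k=\langle p^k,\delta^k\rangle=\frac1{2r}\big(\|p^k\|^2-\|\sigma^{k+\frac12}\|^2\big)+\frac r2\|\delta^k\|^2 .$$

From $d^k=p^k+ae^k$ and $p^k=p^{k-1}-r\delta^{k-1}+\gamma e^k$, those terms equal

$$\langle d^k,c\delta^k+a\delta^{k-1}\rangle=c\pi_k+a\pi_{k-1}-ar\|\delta^{k-1}\|^2+ac\langle e^k,KS^k\rangle .$$

Substituting and collecting terms, we obtain

$$V_k-V_{k-1}\le\frac{a+c}{2r}\big(\|p^k\|^2-\|\sigma^{k-\frac12}\|^2\big)-\frac\gamma2\|\Delta^k\|_G^2+ac\langle e^k,KS^k\rangle-\frac a2\|S^k\|_W^2 .$$

Let $\omega=(a+c)\gamma(2-\gamma)/(2r)>0$. Lemma 2.1 then gives

$$V_k-V_{k-1}\le-\frac\gamma2\|\Delta^k\|_G^2-\Big[\omega\|e^k\|^2-ac\langle e^k,KS^k\rangle+\frac a2\|S^k\|_W^2\Big].\tag{2.9}$$

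Since $a^2c^2/(4\omega)=a\kappa/2$ and $W\succeq\kappa K^\top K$, the bracket is nonnegative by Young's inequality. Hence $V_k$ is nonincreasing. By (2.6), $\sum\|\Delta^k\|^2<\infty$ and $\{\sigma^{k+\frac12}\}$ is bounded. Finally, (2.9) also yields

$$\frac\omega2\|e^k\|^2\le V_{k-1}-V_k+\frac{a^2c^2}{2\omega}\|KS^k\|^2 .$$

Thus $\sum\|e^k\|^2<\infty$, and $\{\sigma^k\}$ is bounded. □

The next lemma turns summability into convergence. It is stated so that it also applies in Section 3.

**Lemma 2.3.** *Let $\{x^k\}$ be any sequence for which (2.2) and (2.5) hold and $\{\sigma^k\}$ is bounded. Let $T$ be symmetric and $Q\succeq0$, with $G=Q+2T-rK^\top K\succ0$. Suppose that $-\bar\sigma\in N_C(K\bar x)$ and that, for all large $k$,*

$$\langle K^\top(d^k-\bar\sigma)-T\Delta^k,\ x^{k+1}-\bar x\rangle\ge\|x^{k+1}-\bar x\|_Q^2-\varepsilon_k,\tag{2.10}$$

*where $\varepsilon_k\ge0$ is summable. Then $\{x^k\}$ is bounded. If moreover $(\bar x,\bar\sigma)$ is a cluster point of $\{(x^k,\sigma^k)\}$, then it is the limit.*

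*Proof.* Put $\tilde x^k=x^k-\bar x$, $\tilde p^k=p^k-\bar\sigma$ and $\tilde m^k=\tilde p^k+rK\tilde x^k$. Monotonicity of $N_C$ gives

$$\chi_k:=-\langle h^k-\bar\sigma,z^k-K\bar x\rangle\ge0 .$$

By (2.3),

$$d^k=h^{k+1}-e^{k+1}+ae^k+r\delta^k,\qquad h^k-\bar\sigma=\tilde m^k-rK\tilde x^k+(1-\gamma)e^k .$$

Also $K\tilde x^k=z^k-K\bar x-e^k$. Inserting these relations into (2.10), we get

$$\begin{aligned}
&\langle\tilde m^{k+1},e^{k+1}\rangle+a\langle e^{k+1}-e^k,K\tilde x^{k+1}\rangle+\langle(T-rK^\top K)\Delta^k,\tilde x^{k+1}\rangle\\
&\qquad\le-\chi_{k+1}-\|\tilde x^{k+1}\|_Q^2+(\gamma-1)\|e^{k+1}\|^2+\varepsilon_k .
\end{aligned}$$

Define

$$U_k=\frac1{2\gamma}\|\tilde m^k\|^2+a\langle e^k,K\tilde x^k\rangle+\frac12\|\tilde x^k\|^2_{T-rK^\top K}.$$

Since $\tilde m^{k+1}-\tilde m^k=\gamma e^{k+1}$, the left side of the last inequality equals

$$U_{k+1}-U_k+\frac\gamma2\|e^{k+1}\|^2-a\langle e^k,\delta^k\rangle+\frac12\|\Delta^k\|^2_{T-rK^\top K}.$$

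By (2.5), there is therefore a summable sequence $\varepsilon_k'\ge0$ such that, for large $k$,

$$U_{k+1}+\chi_{k+1}+\|\tilde x^{k+1}\|_Q^2\le U_k+\varepsilon_k'.\tag{2.11}$$

Let $H=T+Q-\frac{rs}\gamma K^\top K$. Since $s\le r$, we have $rs/\gamma\le r/2$, and so $H\succeq G/2\succ0$. Expanding $\tilde m^k$ gives

$$U_k+\tfrac12\|\tilde x^k\|_Q^2=\frac1{2\gamma}\|\tilde p^k\|^2+\frac12\|\tilde x^k\|_H^2+\Big\langle\frac r\gamma\tilde p^k+ae^k,K\tilde x^k\Big\rangle.\tag{2.12}$$

The left side is bounded above by (2.11), and $\tilde p^k$ and $e^k$ are bounded. Hence $\{x^k\}$ is bounded, and so is $\{U_k\}$.

Now (2.11) shows that $U_k$ converges, $\chi_k\to0$ and $\|\tilde x^k\|_Q^2\to0$. Moreover, $\langle\tilde p^k,K\tilde x^k\rangle=-\chi_k+O(\|e^k\|)\to0$. By (2.12), the quantity $\frac1{2\gamma}\|\tilde p^k\|^2+\frac12\|\tilde x^k\|_H^2$ converges. If $(\bar x,\bar\sigma)$ is a cluster point, its limit is zero. □

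**Theorem 2.4.** *Under (R) and (2.1), the sequence $(x_1^k,x_2^k,\lambda^k)$ generated by Algorithm 2.1 converges to a primal-dual solution of (1.1).*

*Proof.* The primal-dual solutions correspond to the pairs $(\bar x,\bar\sigma)$ with

$$K^\top\bar\sigma\in\partial\Phi(\bar x),\qquad-\bar\sigma\in N_C(K\bar x).\tag{2.13}$$

Every such pair satisfies (2.10) with $\varepsilon_k=0$, by (2.4) and the convexity of $\Phi-\frac12\|\cdot\|_Q^2$. One such pair is $(x^*,0)$, where $x^*$ minimizes $\Phi$. Lemmas 2.2 and 2.3 therefore show that $\{(x^k,\sigma^k)\}$ is bounded.

By (2.3), (2.4), (2.5) and closedness of subdifferentials, any cluster point satisfies (2.13). A second application of Lemma 2.3 shows that it is the limit. Since $e^k\to0$ and $A_2$ has full column rank, $x_2^k$ converges as well. □

**Remark 2.5.** Take $r=1$, $Q=0$ and $P=\eta I-\beta A_1^\top A_1$. Under (R), Theorem 2.4 gives convergence for $\eta>\frac12\beta\|A_1\|^2$ and every $s\in(-1,1)$. For general problems the optimal factor is $\frac34$ when $s=0$ [7], and $\frac{3+s}4$ for general $s$ [8]. Example 4.1 shows that the first condition in (2.1) is sharp.

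## 3. Application to Compressive Sensing

Problem (1.2) satisfies (R) with $A_1=I$, $A_2=-I$ and $\ell=-\rho\mathbf 1$. We may take $Q=B^\top B$, whose norm is $L=2\|A\|^2$. The choice $P=\frac1\tau I-B^\top B$ of [13] gives the inverse-free step

$$x_1^{k+1}=\frac\tau{1+\beta\tau}\Big(\lambda^k+\frac1\tau x_1^k+\beta x_2^k-B^\top(Bx_1^k-y)\Big)_+ .\tag{3.1}$$

**Theorem 3.1.** *Let $\tau,\beta,\rho>0$, $0\le s\le r\le1$ and $0<r+s<2$. If*

$$L<\frac2\tau+(2-r)\beta,\tag{3.2}$$

*then Algorithm 2.1 with the step (3.1) converges to a primal-dual solution of (1.2) from every starting point. For each $L$ violating (3.2), there is an instance of (1.2) with $2\|A\|^2=L$ on which the algorithm has a cycle of period two.*

*Proof.* The first condition in (2.1) is exactly (3.2). The second holds because $Q+P=\frac1\tau I$ and $\kappa\le\frac12$. So Theorem 2.4 applies.

For the converse, take $n=1$, $A=\sqrt{L/2}$ and $y=0$. Put $\eta=1/\tau+\beta$. If (3.2) fails, then $L/2+r\beta-\eta\ge r\beta/2>0$, so we may define $t=\rho/(L/2+r\beta-\eta)>0$. Start from $x^0=z^0=(t;0)$ and $\sigma^0=(0;rt)$, where $\lambda^0=\beta\sigma^0-\rho\mathbf 1$. Then (3.1) gives

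$$x^1=\frac1\eta\big((2\eta-L-r\beta)t;\ \eta t\big)_+=(0;t).$$

By (2.2), $\sigma^{\frac12}=(rt;0)$, $z^1=(0;t)$ and $\sigma^1=(rt;0)$. Thus one iteration exchanges the two coordinates, and by symmetry the next exchanges them back. □

We now turn to the clipped formula. Let

$$\mathcal X_1=\mathcal X_2=\mathbb R^N_+,\quad A_1=I,\quad A_2=-I,\quad b=0,\quad\theta_2(x_2)=g^\top x_2.\tag{3.3}$$

The *clipped SCPRSM* is Algorithm 2.1 with $r=s=\alpha\in(0,1)$ and with its first line replaced by

$$u^k=\operatorname{argmin}_{u\in\mathbb R^N}\mathcal L_\beta(u,x_2^k,\lambda^k),\qquad x_1^{k+1}=(u^k)_+ .$$

On (1.2) this reads $x_1^{k+1}=\big((B^\top B+\beta I)^{-1}(B^\top y+\lambda^k+\beta x_2^k)\big)_+$, which is the formula given in [13] for its subproblem (3.5).

**Theorem 3.2.** *Assume (3.3), let $\theta_1$ be convex, and let the solution set of (1.1) be nonempty and bounded. For every $\alpha\in(0,1)$, $\beta>0$ and starting point, the clipped SCPRSM converges:*

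$$(x_1^k,x_2^k,\lambda^k,u^k)\to(\bar x,\ \bar x,\ \beta\bar\sigma-g,\ \bar x-\bar\nu),$$

*where*

$$\bar x,\bar\sigma,\bar\nu\ge0,\qquad\bar x^\top(\bar\sigma+\bar\nu)=0,\qquad\beta(\bar\sigma+\bar\nu)\in\partial\theta_1(\bar x-\bar\nu)+g.\tag{3.4}$$

*In particular, $\bar x$ minimizes $\theta_1(x-\bar\nu)+g^\top x$ over $x\ge0$. Conversely, every solution of (3.4) gives a fixed point of the method.*

*Proof.* Put $F(x)=(\theta_1(x)+g^\top x)/\beta$, and let $E(v)=\min_u\{F(u)+\frac12\|u-v\|^2\}$ be its Moreau envelope. With $v^k=z^k+\sigma^k$, we have

$$u^k=\operatorname{prox}_F(v^k)=v^k-\nabla E(v^k).$$

Let $\nu^k=x^{k+1}-u^k$, so that $\nu^k\ge0$ and $\nu^k\perp x^{k+1}$. Relations (2.2) and (2.3) hold with $K=I$ and $C=\mathbb R^N_+$. For $k\ge1$ they give $h^k\ge0$, $h^k\perp z^k$, and

$$\begin{gathered}
z^{k+1}-h^{k+1}=(1+\alpha)x^{k+1}-m^k,\\
v^k=m^k+(1-\alpha)z^k=h^k+(1-\alpha)x^k+\alpha z^k\ge0 .
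\end{gathered}\tag{3.5}$$

*Step 1: descent.* By (3.5), $v^k\ge m^k$ and

$$v^k+\alpha m^k=(1+\alpha)h^k+(1-\alpha^2)x^k+2\alpha^2z^k\ge0 .$$

If $x_i^{k+1}=0$, then $z_i^{k+1}=(-m_i^k)_+$ and $h_i^{k+1}=(m_i^k)_+$. In that case

$$v_i^{k+1}=\max\{m_i^k,-\alpha m_i^k\}\le v_i^k,\qquad m_i^{k+1}=m_i^k+2\alpha(-m_i^k)_+ .\tag{3.6}$$

Hence $\langle\nu^k,v^{k+1}-v^k\rangle\le0$. The function $J=\frac12\|\cdot\|^2-E$ is convex with gradient $\operatorname{prox}_F$. Therefore

$$\begin{aligned}
J(v^{k+1})-J(v^k)&\ge\langle u^k,v^{k+1}-v^k\rangle\ge\langle x^{k+1},v^{k+1}-v^k\rangle\\
&=2\alpha\langle x^{k+1},e^{k+1}\rangle+(1-\alpha)\langle x^{k+1},z^{k+1}-z^k\rangle .
\end{aligned}$$

Apply Lemma 2.1 with $p^{k+1}=m^{k+1}-\alpha x^{k+1}$ and $\sigma^{k+\frac12}=m^k-\alpha x^{k+1}$. It gives

$$2\alpha\langle x^{k+1},e^{k+1}\rangle\ge\frac1{2\alpha}\big(\|m^{k+1}\|^2-\|m^k\|^2\big)+2(1-\alpha)\|e^{k+1}\|^2 .$$

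We also have

$$2\langle x^{k+1},z^{k+1}-z^k\rangle=\|z^{k+1}\|^2-\|z^k\|^2+\|x^{k+1}-z^k\|^2-\|e^{k+1}\|^2 .$$

Define

$$\Psi_k=\frac1{2\alpha}\|m^k\|^2+\frac{1-\alpha}2\|z^k\|^2-J(v^k)=E(v^k)+\frac{1-\alpha}{2\alpha}\|\sigma^k\|^2 .$$

Combining the preceding relations, we obtain

$$\Psi_{k+1}\le\Psi_k-\frac{1-\alpha}2\big(\|x^{k+1}-z^k\|^2+3\|e^{k+1}\|^2\big).\tag{3.7}$$

Because the solution set is nonempty and bounded, the recession function of $F$ is positive on $\mathbb R^N_+\setminus\{0\}$. The recession function of a closed proper convex function is the support function of the domain of its conjugate [12, Theorem 13.3]. Since $E^*=F^*+\frac12\|\cdot\|^2$, the functions $E$ and $F$ have the same recession function. Thus $E$ has bounded level sets on $\mathbb R^N_+$, and is bounded below there.

It follows from (3.7) that $v^k$, $\sigma^k$, $z^k$ and $x^k$ are bounded. Since $\Delta^k=(x^{k+1}-z^k)+e^k$, it also follows that (2.5) holds.

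*Step 2: the multipliers converge.* By (2.3) and (2.5), $h^k-\sigma^k\to0$ and $h^{k+1}-h^k\to0$. Fix a coordinate $i$. Whenever $h_i^k>0$, we have $z_i^k=0$ and $e_i^k=-x_i^k\le0$. Then, for $k\ge2$,

$$v_i^k=m_i^k=h_i^k+(1-\alpha)|e_i^k|,\qquad m_i^k\le m_i^{k-1}.$$

If $h_i^k>0$ for all large $k$, then $v_i^k$ is eventually nonincreasing. It has a limit $\bar\sigma_i\ge0$, and $h_i^k\to\bar\sigma_i$.

Otherwise $h_i^k=0$ infinitely often. For a large $k$ with $h_i^k>0$, let $j\le k$ be the first index of the run of positive values containing $k$. Then $h_i^{j-1}=0$ and

$$h_i^k\le m_i^k\le m_i^j=(h_i^j-h_i^{j-1})+(1-\alpha)|e_i^j| .$$

As $k\to\infty$ we have $j\to\infty$, so $h_i^k\to\bar\sigma_i:=0$.

In both cases $v_i^k\ge\bar\sigma_i$ eventually. We have proved that

$$\sigma^k\to\bar\sigma\ge0,\qquad v^k\ge\bar\sigma\ \text{ for all large }k.\tag{3.8}$$

*Step 3: the clipped amounts converge.* Let $\bar x$ be a cluster point of $\{x^k\}$. Along the corresponding subsequence, $v^k\to\bar v:=\bar x+\bar\sigma$ and $\nu^k\to\bar\nu:=\nabla E(\bar v)-\bar\sigma$. Passing to the limit gives $\operatorname{prox}_F(\bar v)=\bar x-\bar\nu$ and all of (3.4).

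If $(\hat x,\hat\nu)$ is another such pair, firm nonexpansiveness of $\nabla E$ gives

$$\|\bar\nu-\hat\nu\|^2\le\langle\bar\nu-\hat\nu,\bar x-\hat x\rangle=-\langle\bar\nu,\hat x\rangle-\langle\hat\nu,\bar x\rangle\le0 .$$

Hence the whole sequence $\nu^k$ converges to $\bar\nu$.

*Step 4: the primal iterates converge.* Put $\tilde v=v^k-\bar v$, $\tilde x=x^{k+1}-\bar x$ and $\tilde\nu=\nu^k-\bar\nu$. Monotonicity of $\partial F$ gives $\langle\tilde v-\tilde x+\tilde\nu,\tilde x-\tilde\nu\rangle\ge0$. Since $\tilde v-\tilde x=d^k-\bar\sigma-\Delta^k$, we get

$$\langle d^k-\bar\sigma-\Delta^k,\tilde x\rangle\ge\sum_i(\tilde v_i-2\tilde x_i)\tilde\nu_i .$$

If $\bar\nu_i=0$, the $i$-th term equals $(v_i^k-\bar\sigma_i+\bar x_i)\nu_i^k$. By (3.8), this is nonnegative for large $k$.

If $\bar\nu_i>0$, then $x_i^{k+1}=0=\bar x_i$ for large $k$, by Step 3. By (3.6), $m_i^k$ is then either eventually constant or tends to zero geometrically. So $\tilde v_i$, and with it the $i$-th term, is absolutely summable in $k$.

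Thus (2.10) holds with $K=T=I$ and $Q=0$, for which $G=(2-\alpha)I\succ0$. Lemma 2.3 gives $x^k\to\bar x$. The converse statement follows by substituting (3.4) into the iteration. □

Write vectors of $\mathbb R^{2n}$ as $x=(x';x'')$.

**Corollary 3.3.** *On (1.2), the clipped SCPRSM converges for all $\alpha\in(0,1)$, $\beta>0$ and starting points. The recovered signal $\bar\xi=\bar x'-\bar x''$ minimizes*

$$f_w(\xi)=\tfrac12\|A\xi-y-Aw\|^2+\rho\|\xi\|_1$$

*for some $w$ with $\|w\|_\infty\le2\rho/\beta$, and*

$$f(\bar\xi)-\min f\le\frac{2n\rho^2\|A\|^2}{\beta^2}.\tag{3.9}$$

*If $AA^\top=I$, every solution of the problem with $\rho$ replaced by $\hat\rho=\rho(1+2/\beta)$ is a possible limit. The bound (3.9) is attained for some instances and starting points.*

*Proof.* The solution set of (1.2) is nonempty and bounded, so Theorem 3.2 applies. The inclusion in (3.4) reads

$$B^\top\big(B(\bar x-\bar\nu)-y\big)+\rho\mathbf 1=\beta(\bar\sigma+\bar\nu).\tag{3.10}$$

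Adding components $i$ and $n+i$ gives $\bar\nu_i'+\bar\nu_i''\le2\rho/\beta$. So $w=\bar\nu'-\bar\nu''$ has the stated bound, and $\bar\xi$ minimizes $f_w$ by Theorem 3.2.

Let $\xi^*$ minimize $f$, and put $q=A(\bar\xi-\xi^*)$. Then $f_w(\xi^*)\ge f_w(\bar\xi)+\frac12\|q\|^2$. The function $f_w(\xi)-f(\xi)+\langle Aw,A\xi\rangle$ is constant, so

$$f(\bar\xi)-f(\xi^*)\le\langle Aw,q\rangle-\tfrac12\|q\|^2\le\tfrac12\|Aw\|^2 .$$

This proves (3.9).

Now suppose that $AA^\top=I$, so that $BB^\top=2I$. Let $\bar x$ solve (1.2) with parameter $\hat\rho$. Put $\bar\sigma=0$ and

$$\bar\nu=\frac{B^\top(B\bar x-y)+\hat\rho\mathbf 1}{\beta+2}.$$

By optimality, $\bar\nu\ge0$ and $\bar\nu\perp\bar x$. Since $B\mathbf 1=0$, we have $B\bar\nu=\frac2{\beta+2}(B\bar x-y)$, and (3.10) follows. So $\bar x$ is part of a fixed point.

For $A=I$ and $y\ge\hat\rho\mathbf 1$, this gives $\bar\xi=y-\hat\rho\mathbf 1$. Its error is $\frac n2(\hat\rho-\rho)^2=2n\rho^2/\beta^2$, which equals the bound (3.9). □

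## 4. Numerical Examples

The orbits in this section are given in closed form. No computer experiments are reported.

**Example 4.1 (the first condition in (2.1) is sharp).** Take (3.3) with $N=1$, $g=0$ and $\beta=1$. Let the scalars $Q\ge0$ and $P$ satisfy $W=Q+P+1>0$ and $G=2W-Q-r\le0$. Put $\theta_1(x)=\frac Q2x^2+(r-W)x$. A solution exists, because $r-W>0$ when $Q=0$. The first step is

$$x^{k+1}=\Big(x^k+\frac{d^k-Qx^k-r+W}W\Big)_+ .$$

Together with (2.2), it sends $(x,z,\sigma)=(0,0,r)$ to $(1,1,0)$, and $(1,1,0)$ back to $(0,0,r)$.

**Example 4.2 (the gain comes from the repetition).** Delete the constraint $x_1\ge0$ from (1.2). The problem is unchanged, and (3.1) only loses its projection. Let

$$L\ge L_0:=\frac2\tau+\Big(1-\frac{r+s}2\Big)\beta,\qquad A=\operatorname{diag}\big(\sqrt{L_0/2},\sqrt{L/2}\big),\qquad y=0 .$$

The vector $w=(1;0;-1;0)$ satisfies $B^\top Bw=L_0w$. For small $\epsilon>0$, substitution shows that

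$$x_1^k=(-1)^k\epsilon w,\qquad x_2^k=0,\qquad\lambda^k=-\frac{r+s}2\beta x_1^k$$

is an orbit. For PPRSM without the first copy of the constraint, a guarantee in terms of $L$ therefore requires $L<2/\tau+(1-\alpha)\beta$. Restoring that copy raises the bound by $\beta$.

**Example 4.3 (the step size used in [13]).** For $\|A\|=1$ and $\tau=1.1$, condition (3.2) becomes $(2-\alpha)\beta>2/11$. The necessary condition of Example 4.2 becomes $(1-\alpha)\beta>2/11$.

The value of $\alpha$ is not reported in [13], and $\beta$ is set to the mean of $|y_i|$. If the nonzero signal entries have unit size, a rough estimate for the first experiment there is $\beta\approx0.2$. At $\beta=0.2$, Theorem 3.1 guarantees convergence for every $\alpha\in(0,1)$. Without the repeated constraint, a guarantee would require $\alpha<1/11$.

**Example 4.4 (clipping fails from the zero start).** In (1.2), take $n=1$, $A=1$, $\beta<2$ and $\rho<y\le\rho(\frac12+\frac1\beta)$. The true solution is $y-\rho>0$. Run the clipped SCPRSM from $x_2^0=0$ and $\lambda^0=0$.

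Suppose that $z^k=0$ and $\sigma^k=(t;\rho/\beta)$ with $0\le t\le\rho/\beta$, as is the case for $k=0$. Then

$$u^k=\frac1{\beta+2}\Big(y+(1+\beta)\big(t-\tfrac\rho\beta\big);\ -y+t-\tfrac\rho\beta\Big).$$

The second entry is negative, and the first is at most $t/2$. Hence $x^{k+1}=(\zeta;0)$ with $0\le\zeta\le t/2$. By (2.2), $z^{k+1}=0$ and $\sigma^{k+1}=(t-2\alpha\zeta;\rho/\beta)$, which has the same form.

By induction and Theorem 3.2, the method converges to the zero signal for every $\alpha\in(0,1)$. Since all the iterates converge, a stopping test based on successive differences cannot detect the error.

## 5. Conclusions

Repeating the nonnegativity constraint leaves the compressive sensing problem unchanged, but it changes the iteration. It raises the worst-case step-size bound of PPRSM to $2\|A\|^2<2/\tau+(2-\alpha)\beta$, which is exact. On the same model, the clipped method always converges, to a point described by (3.4) whose objective error can be as large as (3.9).

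We have not determined whether the second condition in (2.1) is necessary, although it holds automatically in Remark 2.5 and Theorem 3.1. The threshold for a smooth nonlinear $\theta_2$, and the behaviour of clipping on sets other than the orthant, remain open.
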